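\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{fullpage,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}

\title{A Cube-Root Threshold for the Maximin Confidence Ellipsoid\\
under Gaussian Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximin effect summarizes what several groups of regression data have in
common. \citet{rmb} proposed a confidence ellipsoid for it and argued that its
assumptions are met when the group coefficients are random. We determine how
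much randomness is needed. We work in a Gaussian model with known covariances
and $n$ observations per group. The coefficients have standard deviation $\tau$
around bounded centres whose maximin effect is bounded away from zero. Let
$\tau=n^{-c}$ with $0<c<1/2$, and let the dimension and the logarithm of the
number of groups be $n^{o(1)}$. For $c<1/3$ the ellipsoid is asymptotically exact
for all such centres. For $c>1/3$ we construct $O(\log n)$ groups for which its
coverage tends to zero and no method can identify the active groups. With
$o(\log n)$ groups neither failure can occur. On both sides of the threshold we
find the minimax squared error with its exact asymptotic constant, and show that
magging attains it.
\end{abstract}

\section{Introduction}
When a regression differs between groups of the data, the maximin effect of
\citet{maximin} is the coefficient vector that explains the most variance in the
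least favourable group. Its plug-in estimator is called magging
\citep{magging}. \citet{rmb} proved that magging is asymptotically normal at a
fixed nondegenerate parameter and derived a confidence ellipsoid. They justified
nondegeneracy by a genericity argument: it is expected to hold almost surely if
the group coefficients are drawn from a density.

An almost sure statement does not say how far a typical parameter is from
degeneracy. One might guess that the ellipsoid works as soon as the random
variation of the coefficients exceeds their standard error $n^{-1/2}$. We show
that this guess has the right exponent for very few groups. With a logarithmic
number of groups and predictors, the variation that is needed can be as large as
$n^{-1/3}$, up to logarithmic factors.

\subsection{Model and notation}
There are $G\ge2$ known groups and $p\ge2$ predictors. In group $g$ we observe
\begin{equation}\label{model}
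Y_g=\X_g b_g^0+\varepsilon_g ,
\end{equation}
where all entries of the designs $\X_g\in\R^{n\times p}$ and of the noise vectors
$\varepsilon_g\in\R^n$ are independent $\mathcal N(0,1)$ variables. The noise
variance is known. So is the covariance of the predictors, unless we say
otherwise. We write $B^0=(b^0_1,\dots,b^0_G)$, and $\hat B$ is the matrix of
groupwise least squares estimators. The Euclidean norm and the operator norm are
denoted by $\|\cdot\|$, and $\|B\|_{\max}:=\max_g\|b_g\|$. Limits are taken for
$n\to\infty$, and all parameters except the level $\alpha$ may depend on $n$.

\subsection{Magging and its confidence ellipsoid}
For $B\in\R^{p\times G}$ let $\mathrm{CVX}(B)$ be the convex hull of the columns and
\[
M(B):=\argmin_{b\in \mathrm{CVX}(B)}\|b\| .
\]
The maximin effect is $M(B^0)$ and the magging estimator is $M(\hat B)$. The
\emph{active set} $A(B)$ consists of the groups that have positive weight in
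some representation of $M(B)$ as a convex combination of the columns. Let
$W(B):=\sum_g J_gJ_g^t$, where $J_g$ is the Jacobian of $M$ with respect to
$b_g$. This is the covariance matrix given by the delta method. The ellipsoid of
\citet{rmb} is
\begin{equation}\label{ellipsoid}
\mathbf C(q):=\{m\in\R^p:\ n\,(M(\hat B)-m)^tW(\hat B)^{-1}(M(\hat B)-m)\le q\},
\end{equation}
used with the $(1-\alpha)$-quantile $q=q_\alpha$ of the $\chi^2_p$-distribution.
Their version with estimated predictor covariance is recalled in
Section~\ref{defs}.

\citet{guo} identified small weights and nearly equal coefficient vectors as
sources of non-normality. He showed undercoverage of normal intervals in
simulations and proposed a sampling method that does not rely on normality.
\citet{wang} bound the estimation error in a more general model. To our knowledge,
neither the amount of randomness that the ellipsoid needs nor the optimal
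accuracy under Gaussian random effects has been determined.

\subsection{Random effects}
Independently of each other, of the designs and of the noise, let
\begin{equation}\label{re}
b_g^0\sim\mathcal N(\mu_g,\tau^2\Id_p),\qquad g=1,\dots,G .
\end{equation}
The target is still $M(B^0)$, the maximin effect of the groups at hand. The
centres $\mu=(\mu_1,\dots,\mu_G)$ are arbitrary elements of
\[
\mathcal M:=\{\mu:\ \|\mu\|_{\max}\le2,\ \|M(\mu)\|\ge1\}.
\]
They may coincide or be collinear. Some separation from the origin is needed,
because $W(B)=0$ if the origin is in the interior of $\mathrm{CVX}(B)$.

Model \eqref{re} is also the model of smoothed analysis \citep{st04}, and we
borrow several ideas from that field. Our example uses repeated folding, as do
\citet{btn} and \citet{yarotsky}. \citet{gjm} constructed polytope distance
problems with exponentially many active sets along a path. The closest
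construction is that of \citet{hlz}. They give a folded polytope whose shadow
keeps about $\tau^{-1/2}$ vertices under perturbations of size $\tau$. Lower
bounds on the slack of perturbed constraints go back at least to \citet{st03}.
These papers study running times and do not consider sampling error or coverage.

\subsection{Novel contribution and organization of the paper}
Section~\ref{theory} contains three results. The first gives conditions under
which the ellipsoid is exact in model \eqref{re} with growing $p$ and $G$. The
second shows by an example that the exponent $1/3$ in these conditions cannot be
improved. The third gives the exact asymptotic minimax risk and a lower bound
for all confidence regions. The two examples behind the lower bounds are
described in Section~\ref{examples}. Section~\ref{discussion} discusses the
limitations, and the proofs are in the appendix.

\section{Confidence regions under random effects}\label{theory}
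Two of the theorems use the conditions
\begin{equation}\label{A}
\tau\,p\,(\log G)^{3/2}\to0\qquad\text{and}\qquad n\tau^2/\log G\to\infty .
\end{equation}
Thus the random effects are small compared with the maximin effect and large
compared with the standard error. Both conditions hold if $\tau=n^{-c}$ with
$0<c<1/2$ and $p\log G=n^{o(1)}$.

\begin{theorem}\label{valid}
Assume \eqref{model}, \eqref{re} and \eqref{A}, and let $\mu\in\mathcal M$.
Suppose that
\begin{equation}\label{threshold}
\frac{p}{\tau}\,\min\Big\{\frac{\sqrt{\log G}}{n^{1/3}},\ \frac{3^G}{n^{1/2}}\Big\}\to0 .
\end{equation}
Then $\PP[A(\hat B)=A(B^0)]\to1$, and for every $\alpha\in(0,1)$,
\[
\PP[M(B^0)\in\mathbf C(q_\alpha)\mid B^0]\to1-\alpha\quad\text{in probability}.
\]
\end{theorem}

No condition on eigenvalues, weights or gaps between the groups is needed. The
next theorem shows that both the factor $n^{-1/3}$ and the exponential
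dependence on $G$ in \eqref{threshold} are necessary.

\begin{theorem}\label{fails}
Let $n^{-1/2}\le\tau\le n^{-1/3}(\log n)^{-4}$, and put
\[
k:=\lceil\log_2(\sqrt n\,\tau\log^2n)\rceil,\qquad p:=k+2,\qquad G:=2k+2 .
\]
For large $n$ there are centres $\mu\in\mathcal M$ with the following properties
in model \eqref{model}. Let
$\mathcal B:=\{B:\|B-\mu\|_{\max}\le\frac12\tau\log n\}$.
\begin{enumerate}[(a)]
\item Uniformly over deterministic $B^0\in\mathcal B$,
\[
\PP[M(B^0)\in\mathbf C(n^{1/4})]\to0 .
\]
\item For every deterministic sequence $B^0\in\mathcal B$, the last coordinate of
the magging estimator, suitably scaled, converges in distribution to the uniform
distribution on $[-1,1]$.
\item Under \eqref{re} we have $\PP[B^0\in\mathcal B]\to1$. Moreover
$\PP[\tilde A=A(B^0)]\to0$ for every estimator $\tilde A$, even if it uses $\mu$
and $\tau$.
\end{enumerate}
Parts (a) and (b) also hold for the procedure with estimated predictor
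covariance.
\end{theorem}

Here $q_\alpha=O(\log n)$. Hence the coverage tends to zero at every level, and
raising the critical value to $n^{1/4}$ does not help. This happens on a whole
ball, whose radius can be as large as $\frac12n^{-1/3}(\log n)^{-3}$. Almost
every point of the ball satisfies the nondegeneracy assumptions of \citet{rmb}.
There is no conflict with their theorem, in which the parameter is fixed.
Table~\ref{summary} puts the two results side by side.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
exponent & groups and centres & limiting coverage & active set\\
\hline
$0<c<1/3$ & all $\mu\in\mathcal M$ & $1-\alpha$ & found by magging\\
$1/3<c<1/2$ & $G=o(\log n)$, all $\mu\in\mathcal M$ & $1-\alpha$ & found by magging\\
$1/3<c<1/2$ & some $p,G=O(\log n)$ and $\mu\in\mathcal M$ & $0$ & found by no method\\
\hline
\end{tabular}
\caption{Theorems~\ref{valid} and~\ref{fails} for $\tau=n^{-c}$ and
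$p\log G=n^{o(1)}$.}\label{summary}
\end{table}

The proof of Theorem~\ref{valid} uses a bound on the error of magging, and this
bound is sharp including its constant. Let $\kappa_G$ be the expected maximum of
$G$ independent standard normal variables. It is of order $\sqrt{\log G}$. Define
\[
\psi^2:=\frac{\kappa_G}{n\tau}.
\]

\begin{theorem}\label{risk}
Assume \eqref{model}, \eqref{re} and \eqref{A}. Probabilities and expectations
include the randomness of $B^0$.
\begin{enumerate}[(a)]
\item Uniformly in $\mu\in\mathcal M$,
$\ \EE\|M(\hat B)-M(B^0)\|^2\le(1+o(1))\,\|M(\mu)\|\,\psi^2$.
\item With the infimum taken over all estimators,
\[
\inf_{\tilde M}\ \sup_{\mu\in\mathcal M:\ \|M(\mu)\|=1}\EE\|\tilde M-M(B^0)\|^2=(1+o(1))\,\psi^2 .
\]
\item There is an absolute constant $\alpha_0>0$ with the following property. For
fixed $\alpha\in(0,\alpha_0]$ and large $n$ there is a $\mu\in\mathcal M$ under
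which every region that covers $M(B^0)$ with probability at least $1-\alpha$ has
diameter larger than $\psi/(8\sqrt\alpha)$ with probability at least $\alpha$.
\end{enumerate}
\end{theorem}

In other words, magging is asymptotically minimax although it does not use
$\tau$. By (a) and Markov's inequality, the ball of radius $2\psi/\sqrt\alpha$
around $M(\hat B)$ has coverage at least $1-\alpha$ for large $n$. Part (c) shows
that this radius has the optimal order in $n$, $\tau$, $G$ and small $\alpha$. In
particular, the factor $\alpha^{-1/2}$ cannot be replaced by the Gaussian factor
$\sqrt{\log(1/\alpha)}$.

\section{Examples}\label{examples}
We now define the centres used in the lower bounds. The explanations in this
section are informal and are not used in the proofs.

\paragraph{A sawtooth.}
Let $\tau$ and $k$ be as in Theorem~\ref{fails}. Put
\[
L:=\log n,\quad \eta:=\tau L,\quad \delta:=L\sqrt\eta,\quad
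a_j:=2^{1-j}\eta/\delta,\quad c_j:=3(k+1-j)\,a_j .
\]
Denote the standard basis of $\R^{k+2}$ by $e_*,e_0,\dots,e_k$, and let
$u:=-\sum_{j=1}^kc_je_j$. The groups come in $k+1$ pairs, with centres
\begin{equation}\label{saw}
\begin{aligned}
\mu_{0,\pm}&:=e_*+u\pm\delta e_0,\\
\mu_{j,\pm}&:=(1+a_j)e_*+u+e_j\pm e_{j-1},\qquad j=1,\dots,k .
\end{aligned}
\end{equation}
Let $y_j$ be the coordinate of $M(B)$ along $e_j$, for $B$ near $\mu$. Pair $0$
carries almost all the weight and acts as a lever: an error of size $n^{-1/2}$ in
its $e_*$-coordinates moves $y_0$ by about $n^{-1/2}/\delta$. Each further pair
folds the previous coordinate, so that $y_j\approx|y_{j-1}|-a_j$. The shift $u$
keeps a member of each pair active. Consequently $y_k$ is a sawtooth function
of $y_0$.

Perturbations of the columns only add up along the chain of folds. The teeth can
therefore be made almost as narrow as $\tau$. Ignoring logarithms, the error in
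$y_0$ is $(n\tau)^{-1/2}$, and it spans many such teeth when
$(n\tau)^{-1/2}\gg\tau$. This is the condition $\tau\ll n^{-1/3}$. The delta
method then linearizes on the wrong tooth.

\paragraph{A short segment.}
For Theorem~\ref{risk}, let $e_1,e_2$ be the first two standard basis vectors of
$\R^p$. Fix a small $\theta>0$ and put
\begin{equation}\label{segment}
\mu_g:=e_1+r\,t_g\,e_2,\qquad t_g:=(g-1)/G,\qquad r^2:=\theta\tau/\kappa_G .
\end{equation}
Usually a single group is active. With probability of order $\theta$, two groups
are nearly tied. The position of the maximin effect between them is then
uncertain by an amount of order $\psi/\sqrt\theta$. For small $\theta$ these rare
ties account for the whole minimax risk.

\section{Discussion}\label{discussion}
For Gaussian random effects and $p\log G=n^{o(1)}$, genericity protects the
ellipsoid down to $\tau=n^{-1/3+o(1)}$ and no further. Theorem~\ref{risk} has no
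transition at this point. What is lost at $n^{-1/3}$ is the active set and the
normal approximation, while magging remains minimax.

The results have limits. Theorems~\ref{valid} and~\ref{risk} treat known
predictor covariance, and all three theorems use Gaussian distributions. We have
not determined the logarithmic factors at the threshold, the best power of $p$,
or the best base of the exponential in \eqref{threshold}. The sawtooth example is
asymptotic and says nothing about moderate sample sizes. Its dimension grows
with $n$, and the threshold for fixed $p$ and many groups remains open.

\begin{thebibliography}{99}
\bibitem[Ben-Tal and Nemirovski(2001)]{btn}
Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the
second-order cone. \emph{Mathematics of Operations Research}, 26:193--205.

\bibitem[B\"uhlmann and Meinshausen(2016)]{magging}
B\"uhlmann, P. and Meinshausen, N. (2016). Magging: maximin aggregation for
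inhomogeneous large-scale data. \emph{Proceedings of the IEEE}, 104:126--135.

\bibitem[G\"artner et~al.(2012)]{gjm}
G\"artner, B., Jaggi, M., and Maria, C. (2012). An exponential lower bound on the
complexity of regularization paths. \emph{Journal of Computational Geometry},
3:168--195.

\bibitem[Guo(2024)]{guo}
Guo, Z. (2024). Statistical inference for maximin effects: identifying stable
associations across multiple studies. \emph{Journal of the American Statistical
Association}, 119. arXiv:2011.07568.

\bibitem[Huiberts et~al.(2022)]{hlz}
Huiberts, S., Lee, Y.~T., and Zhang, X. (2022). Upper and lower bounds on the
smoothed complexity of the simplex method. arXiv:2211.11860.

\bibitem[Kane(2014)]{kane}
Kane, D.~M. (2014). The correct exponent for the Gotsman--Linial conjecture.
\emph{Computational Complexity}, 23:151--175.

\bibitem[Meinshausen and B\"uhlmann(2015)]{maximin}
Meinshausen, N. and B\"uhlmann, P. (2015). Maximin effects in inhomogeneous
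large-scale data. \emph{Annals of Statistics}, 43:1801--1830.

\bibitem[Rothenh\"ausler et~al.(2015)]{rmb}
Rothenh\"ausler, D., Meinshausen, N., and B\"uhlmann, P. (2015). Confidence
intervals for maximin effects in inhomogeneous large-scale data.
arXiv:1502.07963.

\bibitem[Spielman and Teng(2003)]{st03}
Spielman, D.~A. and Teng, S.-H. (2003). Smoothed analysis of interior-point
algorithms: termination. arXiv:cs/0301019.

\bibitem[Spielman and Teng(2004)]{st04}
Spielman, D.~A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the
simplex algorithm usually takes polynomial time. \emph{Journal of the ACM},
51:385--463.

\bibitem[Wang et~al.(2023)]{wang}
Wang, Z., B\"uhlmann, P., and Guo, Z. (2023). Distributionally robust learning
for multi-source unsupervised domain adaptation. arXiv:2309.02211.

\bibitem[Yarotsky(2017)]{yarotsky}
Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks.
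\emph{Neural Networks}, 94:103--114.
\end{thebibliography}

\section{Appendix}
We first collect definitions and an exact formula for the ellipsoid. We then
prove Theorem~\ref{risk}, since its part (a) is needed for Theorem~\ref{valid}.
The last part treats the sawtooth example. Inequalities are claimed for
sufficiently large $n$.

\subsection{Definitions and formulas}\label{defs}

\begin{definition}
Let $M=M(B)$. A weight vector of $B$ is a probability vector $w$ with $Bw=M$. If
there are several, ``the'' weight vector is the one of least norm. Let $M_{-g}$
be the value of $M$ after deleting column $g$. The slack and the leave-one-out
slack of group $g$ are
\[
s_g(B):=\langle M,b_g-M\rangle,\qquad \gamma_g(B):=\langle M_{-g},b_g-M_{-g}\rangle .
\]
We call $B$ regular if $M\ne0$ and the columns with zero slack are linearly
independent and all have positive weight.
\end{definition}

A point of $\mathrm{CVX}(B)$ equals $M(B)$ if and only if all slacks computed
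from it are nonnegative. Groups with positive weight have zero slack.

\paragraph{Explicit formula for the weights.}
Let the submatrix $B_A$ have linearly independent columns, and put
$\Gamma=B_A^tB_A$ and $v=\Gamma^{-1}\mathbf 1$. By the optimality condition just
stated, $B$ is regular with active set $A$ if and only if the numbers
\begin{equation}\label{poly}
\det\Gamma\cdot v_g\quad(g\in A),\qquad
\det\Gamma\cdot(\langle B_Av,b_g\rangle-1)\quad(g\notin A)
\end{equation}
are all positive. In that case $w_A=v/\sum_gv_g$. The numbers \eqref{poly} are
polynomials in $B$ of degree at most $2G$. Hence $A(B)$ is constant, and $w$ and
$M$ are smooth, near every regular $B$.

\begin{definition}
For regular $B$ with active set $A$, let $P$ be the orthogonal projection onto
the orthogonal complement of the columns of $B_A$. Define a linear map $K$ from
$\R^p$ to the $p$-dimensional space $\R^A\times\mathrm{range}(P)$ by
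\[
Kx:=\Big(\Big(\frac{\langle x,2M-b_g\rangle}{\|M\|}\Big)_{g\in A},\ \frac{Px}{\|w\|}\Big).
\]
\end{definition}

\begin{lemma}\label{basic}
\begin{enumerate}[(i)]
\item At most $p+1$ of the $\gamma_g(B)$ are negative. Lebesgue-almost every $B$
with $M(B)\ne0$ is regular.
\item If $B$ is regular, then $KW(B)K^t=\Id$, and hence $W(B)^{-1}=K^tK$.
\item Let $M=M(B)$ and $M'=M(B')$. If $s_g(B')=0$, then
\[
\langle M'-M,\,2M'-b_g'\rangle=s_g(B)+\langle M,b'_g-b_g\rangle+\|M'-M\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If some weight vector has $w_g=0$, then $M_{-g}=M$ and $\gamma_g=s_g\ge0$. By
Carath\'eodory's theorem, some weight vector is supported on affinely
independent columns. This gives the first claim. If $M\ne0$, then every
$M_{-g}\neq0$. Since $M_{-g}$ does not depend on $b_g$, all $\gamma_g$ are then
nonzero outside a null set. In that case the support of every weight vector is
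exactly $\{g:s_g=0\}$. These columns are therefore affinely independent. They lie
in a hyperplane that misses the origin, so they are linearly independent.

(ii) Differentiate $M=Bw$ and $\langle M,b_g-M\rangle=0$, $g\in A$, in a
direction $H\in\R^{p\times G}$. The derivative $\dot M$ satisfies $P\dot M=PHw$
and $\langle\dot M,2M-b_g\rangle=\langle M,H_g\rangle$. That is,
\[
K\dot M=\big((\langle M,H_g\rangle/\|M\|)_{g\in A},\ PHw/\|w\|\big).
\]
If $H$ has independent standard normal entries, then $\dot M$ has covariance
$W(B)$. The right hand side is standard normal because $PM=0$.

(iii) Expand both sides and use $\langle M',b'_g\rangle=\|M'\|^2$.
\end{proof}

\paragraph{The least squares errors.}
Let $E:=\hat B-B^0$. For a unit vector $x$ we have
$1/(x^t(\X_g^t\X_g)^{-1}x)\sim\chi^2_{n-p+1}$. By the Cram\'er--Wold device we
may therefore write
\[
E_g=\epsilon_gZ_g,\qquad \epsilon_g^{-2}\sim\chi^2_{n-p+1},\qquad Z_g\sim\mathcal N(0,\Id_p),
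\]
where all these variables are independent of each other and of $B^0$. Let
$\varrho:=\max_g|n\epsilon_g^2-1|$. If $p+\log G=o(n)$, then
\begin{equation}\label{noise}
(\EE\varrho^2)^{1/2}=O\Big(\frac pn+\sqrt{\frac{\log G}n}\Big),\qquad
\EE\|E\|_{\max}^2=O\Big(\frac{p+\log G}{n}\Big).
\end{equation}
Indeed, with $\nu=n-p+1$ and $m=\max\{2,\log G\}$,
\[
\|\nu\epsilon_g^2-1\|_{L^m}\le\|\chi^2_\nu-\nu\|_{L^{2m}}\|1/\chi^2_\nu\|_{L^{2m}}=O(\sqrt{m/n}),
\]
and the maximum over $g$ costs a factor $G^{1/m}=O(1)$. The second bound follows
from the first and from $\EE\max_g\|Z_g\|^2=O(p+\log G)$. We also note that
\eqref{A} implies
\begin{equation}\label{conseq}
\frac{p^2\log G}{n}\to0,\qquad \tau\kappa_G(p+\log G)\to0,\qquad
\EE\|E\|^2_{\max}=o(\psi^2).
\end{equation}

\paragraph{Explicit formula for estimated covariance.}
Let $S$ be the symmetric square root of $(nG)^{-1}\sum_g\X_g^t\X_g$, and put
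$\tilde B:=S\hat B$. In our notation, the procedure of \citet{rmb} replaces
$M(\hat B)$ and $W(\hat B)$ in \eqref{ellipsoid} by
\begin{equation}\label{estimated}
S^{-1}M(\tilde B)\qquad\text{and}\qquad S^{-1}\big(W(\tilde B)+V\big)S^{-1},
\qquad\text{where } V:=QS^{-1}\hat CS^{-1}Q .
\end{equation}
Here $Q$ is the orthogonal projection onto the span of the differences of the
active columns of $\tilde B$. The matrix $\hat C$ is the empirical covariance of
the vectors $G^{-1/2}xx^tS^{-1}M(\tilde B)$, where $x$ runs through the $nG$
observed predictor vectors. The case of known covariance corresponds to $S=\Id$
and $V=0$.

\subsection{Proof of Theorem \ref{risk}}
Write $M=M(B^0)$, $\hat M=M(\hat B)$ and $\Delta=\hat M-M$. Let $w$ and $\hat w$
be the weight vectors of $B^0$ and $\hat B$.

\begin{proof}[Proof of (a)]
Optimality gives $\langle\hat M,\hat Bw-\hat M\rangle\ge0$ and
$\langle M,B^0\hat w-M\rangle\ge0$. Adding the two inequalities,
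\begin{equation}\label{vi}
\|\Delta\|^2\le\langle\hat M,Ew\rangle-\langle M,E\hat w\rangle
=\langle\Delta,E(w+\hat w)\rangle+\langle M,Ew\rangle-\langle\hat M,E\hat w\rangle .
\end{equation}
Consider the three terms on the right. By \eqref{conseq} and Cauchy--Schwarz, the
first has expectation $o(\psi)(\EE\|\Delta\|^2)^{1/2}$. The second has
expectation zero. It therefore suffices to show that, with $M_\mu:=M(\mu)$,
\begin{equation}\label{third}
-\EE\langle\hat M,E\hat w\rangle\le(1+o(1))\|M_\mu\|\psi^2 .
\end{equation}

Put $\zeta_g:=(\hat b_g-\mu_g)/(\tau^2+\epsilon_g^2)^{1/2}$. These vectors are
independent standard normal and independent of $\epsilon=(\epsilon_g)$. Gaussian
conditioning gives
\[
\EE[E_g\mid\hat B,\epsilon]=\frac{h_g}{n\tau}\,\zeta_g,\qquad
h_g:=\frac{n\epsilon_g^2}{(1+\epsilon_g^2/\tau^2)^{1/2}} .
\]
We have $\max_g|h_g-1|\le\varrho+(1+\varrho)/(n\tau^2)$, which tends to zero in
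$L^2$. As $\hat M$ and $\hat w$ are functions of $\hat B$,
\begin{align*}
-n\tau\,\EE\langle\hat M,E\hat w\rangle
&=-\EE\sum_g\hat w_gh_g\langle\hat M,\zeta_g\rangle\\
&\le\EE\max_g\big(-h_g\langle M_\mu,\zeta_g\rangle\big)
 +\EE\big[\|\hat M-M_\mu\|\max_gh_g\max_g\|\zeta_g\|\big]\\
&\le(1+o(1))\|M_\mu\|\kappa_G+O\Big(\big((p+\log G)\,\EE\|\hat M-M_\mu\|^2\big)^{1/2}\Big).
\end{align*}
The first inequality in \eqref{vi} holds for any two matrices. Apply it to $\mu$
and $\hat B$, and use $2\langle x,y\rangle\le\|x\|^2+\|y\|^2$. This gives
\[
\|\hat M-M_\mu\|^2\le\|\hat B-\mu\|_{\max}^2+4\max_g|\langle M_\mu,\hat b_g-\mu_g\rangle| .
\]
The expectation of the right hand side is
$O(\tau^2(p+\log G)+\tau\kappa_G)=O(\tau\kappa_G)$. By \eqref{conseq} the
remainder term above is $o(1)$. This proves \eqref{third}.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
The upper bound in (b) follows from (a). For the lower bounds take the centres
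\eqref{segment}, for which $M(\mu)=e_1$. The number $\theta$ is fixed, and the
constants in $O(\theta)$ are absolute. Write $b^0_g=(1+z_g,u_g)$ with
$u_g\in\R^{p-1}$. By \eqref{conseq} there is a sequence $\rho_n\to0$ such that the
event
\[
\mathcal G:=\Big\{\max_g\|u_g-\EE u_g\|\le\rho_nr,\quad
\max_g\big|\|\X_ge_1\|^2/n-1\big|\le\rho_n\Big\}
\]
has probability tending to one. It is independent of $z_1,\dots,z_G$.

Fix $g<h$ with $t:=t_h-t_g\ge\theta$. All $o(1)$ terms below are uniform over
such pairs. Put $\bar z=(z_g+z_h)/2$, $d=z_g-z_h$ and
\[
\mathcal F:=\mathcal G\cap\{|\bar z|\le\tau\sqrt{2\log G}+\sqrt\tau\}
\cap\{z_l\ge\bar z+2r^2\text{ for all }l\ne g,h\}.
\]

\textbf{Step 1: the probability of $\mathcal F$.}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function. Integration by parts shows that
$f:=G(G-1)\varphi^2\Phi^{G-2}/\kappa_G$ is a probability density with mean
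$(\EE N^2-1)/\kappa_G$, where $N$ is the maximum of $G$ independent standard
normal variables. The Gaussian Poincar\'e inequality gives
$\mathrm{Var}(N)\le1$, so this mean is at most $\kappa_G$. Let
$a:=2r^2/\tau=2\theta/\kappa_G$. By Jensen's inequality, the last event in the
definition of $\mathcal F$ has probability
\[
2\sqrt\pi\int\varphi(x)^2\Phi(x-a)^{G-2}dx
=\frac{2\sqrt\pi\kappa_G}{G(G-1)}\int e^{-2ax-a^2}f(x)\,dx
\ge\frac{2\sqrt\pi\kappa_G}{G(G-1)}\,e^{-4\theta-a^2}.
\]
The second event fails with probability at most $2G^{-2}e^{-1/\tau}$. Hence
\[
\PP[\mathcal F]\ge(1-O(\theta))\,\frac{2\sqrt\pi\kappa_G}{G(G-1)} .
\]

\textbf{Step 2: the maximin effect on $\mathcal F$.}
Condition on the designs, on all $u_l$, on $\bar z$ and on the $z_l$ with
$l\ne g,h$, and suppose that $\mathcal F$ occurs. Then
$d\sim\mathcal N(0,2\tau^2)$. Let $\bar u=(u_g+u_h)/2$ and
$D=\|u_g-u_h\|=(1+o(1))rt$. The interval
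\[
I:=\{d:\ |(1+\bar z)d+\langle\bar u,u_g-u_h\rangle|<D^2/2\}
\]
has length $(1+o(1))r^2t^2$ and lies in $[-2r^2,2r^2]$. On $I$, the density of $d$
is at least $(1-O(\theta))/(2\sqrt\pi\tau)$. The point of least norm on the line
through $b^0_g$ and $b^0_h$ is
\[
m=(1+\bar z,\bar u)+\lambda(d)(b_g^0-b_h^0),\qquad
\lambda(d)=-\frac{(1+\bar z)d+\langle\bar u,u_g-u_h\rangle}{d^2+D^2}.
\]
Let $d\in I$. Then $|\lambda(d)|<1/2$, and for $l\ne g,h$,
\[
\langle m,b^0_l-m\rangle=\langle m,(z_l-\bar z,u_l-\bar u)\rangle
\ge(2-o(1))r^2-(1+o(1))r^2>0 .
\]
So $M=m$ and $A(B^0)=\{g,h\}$. The component of $M$ in the direction
$(0,u_g-u_h)/D$ has derivative
\[
D\lambda'(d)=-D\,\frac{1+\bar z+2d\lambda(d)}{d^2+D^2}=-\frac{1+o(1)}{rt}
\]
with respect to $d$. Given an estimator $\tilde M$, truncate its component in this
direction to the closure of the range of this monotone function, and invert. The
result is an estimator $\tilde d$ with
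$\|\tilde M-M\|\ge(1-o(1))|\tilde d-d|/(rt)$ for all $d\in I$.

\textbf{Step 3: estimating $d$.}
Under the conditioning of Step 2, there is a sufficient statistic
$y\sim\mathcal N(d,\sigma^2)$ with
$\sigma^2=4/(\|\X_ge_1\|^2+\|\X_he_1\|^2)=(2+o(1))/n$. We may thus regard
$\tilde d$ as a randomized function of $y$. Let $Z$ be standard normal. For
$x,R\ge0$,
\[
\int_I\PP_d[|\tilde d-d|\le x\sigma]\,\mathrm dd
\le(|I|+2R\sigma)\,\PP[|Z|\le x]+|I|\,\PP[|Z|>R].
\]
To see this, integrate over $d$ first when $y$ is within $R\sigma$ of $I$, and
note that $|y-d|>R\sigma$ otherwise. By \eqref{A} we have $|I|/\sigma\to\infty$.
Letting $R\to\infty$ slowly, the right hand side is at most
$|I|(\PP[|Z|\le x]+o(1))$.

\textbf{Step 4: summing over pairs.}
Since $1/(nr^2)=\psi^2/\theta$, Steps 1 to 3 give, uniformly in $x\ge0$,
\begin{equation}\label{pair}
\PP\Big[A(B^0)=\{g,h\},\ \|\tilde M-M\|>\frac{x\psi}{t}\sqrt{\frac2\theta}\,\Big]
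\ge(1-O(\theta))\frac{\theta t^2}{G(G-1)}\big(\PP[|Z|>x]-o(1)\big).
\end{equation}
These events are disjoint for different pairs. Integrate \eqref{pair} against
$2x\,dx$ over a slowly growing interval. Each pair then contributes at least
$(1-O(\theta))\,2\psi^2/(G(G-1))$ to the risk. A fraction of at least $1-4\theta$
of all pairs has $t\ge\theta$. So the risk is at least $(1-O(\theta))\psi^2$ for
large $n$. As $\theta$ is arbitrary, (b) follows.

For (c) take $x=1/\sqrt2$, so that $\PP[|Z|>x]>0.47$. We have $t\le1$, and the
average of $t^2$ over all pairs is $(G+1)/(6G)>1/6$. Summing \eqref{pair} gives
\[
\PP[\|\tilde M-M\|>\psi/\sqrt\theta]\ge0.47\,(1-O(\theta))\,\theta/12\ge\theta/30
\]
if $\theta$ is below an absolute constant. Choose $\theta=60\alpha$, and let
$\tilde M$ be a point of the confidence region, or $0$ if the region is empty.
With probability at least $2\alpha-\alpha$ the region contains both $\tilde M$
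and $M$, and their distance exceeds $\psi/(8\sqrt\alpha)$.
\end{proof}

\subsection{Proof of Theorem \ref{valid}}
We keep the notation $M,\hat M,\Delta,w,\hat w$. Let $A,P$ belong to $B^0$, and
let $\hat A,\hat P,\hat K$ belong to $\hat B$. With probability tending to one,
$B^0$ and $\hat B$ are within $1/2$ of $\mu$ in $\|\cdot\|_{\max}$. We work on
this event. On it all columns have norm at most $3$, the norms of $M$ and
$\hat M$ are at least $1/2$, and both matrices are almost surely regular. Put
\[
\omega_1:=\frac{p\sqrt{\log G}\,\psi}{\tau},\qquad
\omega_2:=\frac{3^G\sqrt p}{\sqrt n\,\tau},\qquad\omega:=\min\{\omega_1,\omega_2\}.
\]
Condition \eqref{threshold} says that $\sqrt p\,\omega\to0$. Since $\tau\to0$,
the definition of $\psi$ gives $\psi+\sqrt n\psi^2=O(\omega)$.

\begin{proof}
By passing to subsequences we may assume that the same index attains the minimum
in $\omega$ for all $n$. Lemmas~\ref{many} and~\ref{few} below show that
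\begin{equation}\label{stable}
\PP[\hat A=A]\to1,\qquad \max_{g\in A}|\hat w_g/w_g-1|=\OP(\omega),\qquad
\|\hat P-P\|=\OP(\omega).
\end{equation}
By Lemma~\ref{basic}(ii), $M\in\mathbf C(q)$ if and only if
$\sqrt n\|\hat K\Delta\|\le\sqrt q$. Suppose that $\hat A=A$. Then
$\hat P\Delta=\hat P(\hat M-\hat Bw+Ew)=\hat PEw$, and Lemma~\ref{basic}(iii)
gives
\[
\sqrt n\,\hat K\Delta=\sqrt n\,\Big(\Big(\frac{\langle M,E_g\rangle+\|\Delta\|^2}{\|\hat M\|}\Big)_{g\in A},\
\frac{\hat PEw}{\|\hat w\|}\Big).
\]
We compare this vector with
\[
U:=\sqrt n\,\Big(\Big(\frac{\langle M,E_g\rangle}{\|M\|}\Big)_{g\in A},\ \frac{PEw}{\|w\|}\Big).
\]
Given $B^0$ and $\epsilon$, both $U$ and $\sqrt nEw/\|w\|$ are centred Gaussian
vectors in spaces of dimension $p$. The eigenvalues of their covariances lie in
$[1-\varrho,1+\varrho]$. In particular both norms are $\OP(\sqrt p)$.
Theorem~\ref{risk}(a) gives $\|\Delta\|=\OP(\psi)$. Using $|A|\le p$ and
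\eqref{stable},
\[
\|\sqrt n\,\hat K\Delta-U\|=\OP\big(\sqrt p\,(\omega+\psi+\sqrt n\psi^2)\big)=\oP(1).
\]
By \eqref{noise} and \eqref{conseq}, $\sqrt p\,\varrho=\oP(1)$. Standardizing $U$
therefore gives $\sqrt n\|\hat K\Delta\|=\chi+\oP(1)$, where $\chi$ has the
$\chi_p$-distribution and is independent of $B^0$. The density of $\chi$ is
bounded uniformly in $p$. So the events $\{M\in\mathbf C(q_\alpha)\}$ and
$\{\chi^2\le q_\alpha\}$ differ by a set whose probability tends to zero. It
follows that the conditional coverage tends to $1-\alpha$ in $L^1$.
\end{proof}

Both lemmas use the following standard fact about subspaces of equal dimension.
If $\hat A=A$ and $\|E\lambda\|\le t\|B^0\lambda\|$ for all $\lambda$ supported on
$A$, then $\|\hat P-P\|\le t$.

\begin{lemma}\label{many}
If $\omega_1\to0$, then \eqref{stable} holds with $\omega=\omega_1$.
\end{lemma}

\begin{proof}
Let $\gamma:=\min\{1,\min_g|\gamma_g(B^0)|\}$.

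\textbf{Step 1: $1/\gamma=\OP(p\sqrt{\log G}/\tau)$.}
Let $\ell=1+\sqrt{2\log G}$ and $0<t\le1/\ell$. For $N\sim\mathcal N(x,1)$ with
any $x\in\R$,
\begin{equation}\label{hazard}
\PP[|N|\le t]\le t/G+6(1+\ell)\,t\,\PP[N<0].
\end{equation}
Indeed, if $|x|>\ell$, the density of $N$ on $[-t,t]$ is at most
$\varphi(\ell-1)\le1/(2G)$. If $|x|\le\ell$, it is at most $3\varphi(x)$, and
$\varphi(x)\le(1+|x|)\Phi(-x)$ by the usual bound on Mills' ratio.

Condition on all columns but the $g$-th. If $M_{-g}\ne0$, then
$\gamma_g/(\tau\|M_{-g}\|)$ is normal with variance one. Apply \eqref{hazard},
take expectations and sum over $g$. By Lemma~\ref{basic}(i),
\[
\PP\big[M_{-g}\ne0\text{ and }|\gamma_g|\le t\tau\|M_{-g}\|\text{ for some }g\big]
\le t+6(1+\ell)(p+1)\,t .
\]
The claim follows because $\|M_{-g}\|\ge\|M\|\ge1/2$.

\textbf{Step 2: a deterministic bound.}
We show that every $\lambda$ supported on $A$ satisfies
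\begin{equation}\label{relative}
|\lambda_g|\le11\,w_g\|B^0\lambda\|/\gamma\qquad\text{for all }g\in A .
\end{equation}
First let $\lambda\neq0$ have sum zero, so that $B^0\lambda\perp M$. Let $g$
maximize $|\lambda_g|/w_g$, and put $t=-w_g/\lambda_g$. Then $w+t\lambda$ is a
probability vector whose $g$-th entry vanishes. Since
$\langle M,M_{-g}-M\rangle\ge0$,
\[
\|M_{-g}-M\|^2\le\|M_{-g}\|^2-\|M\|^2\le\|M+tB^0\lambda\|^2-\|M\|^2=t^2\|B^0\lambda\|^2 .
\]
As $s_g=0$, we obtain
\[
\gamma\le|\gamma_g-s_g|=|\langle M_{-g}-M,\ b_g^0-M_{-g}-M\rangle|\le9|t|\,\|B^0\lambda\| .
\]
This is \eqref{relative} with constant $9$. For general $\lambda$ let
$\Lambda=\sum_g\lambda_g=\langle M,B^0\lambda\rangle/\|M\|^2$. Then
$|\Lambda|\le2\|B^0\lambda\|$, and $B^0(\lambda-\Lambda w)$ is the projection of
$B^0\lambda$ onto $M^\perp$. The first case, applied to $\lambda-\Lambda w$, gives
\eqref{relative}.

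\textbf{Step 3: conclusion.}
Let $\xi:=\|\Delta\|+\|E\|_{\max}$. By Theorem~\ref{risk}(a), \eqref{conseq} and
Step 1, $\xi/\gamma=\OP(\omega_1)$. For $g\notin A$ we have
$s_g(B^0)=\gamma_g\ge\gamma$, while $|s_g(\hat B)-s_g(B^0)|\le9\xi$. So
$\hat A\subset A$ with probability tending to one. On this event apply
\eqref{relative} to $\lambda=\hat w-w$, for which $B^0\lambda=\Delta-E\hat w$. It
gives $|\hat w_g/w_g-1|\le11\xi/\gamma$ for $g\in A$, and hence also $\hat A=A$
with probability tending to one. Finally, summing \eqref{relative} over $g$ shows
that
$\|E\lambda\|\le\|E\|_{\max}\|\lambda\|_1\le11(\xi/\gamma)\|B^0\lambda\|$ for all
$\lambda$ supported on $A$.
\end{proof}

\begin{lemma}\label{few}
If $\omega_2\to0$, then \eqref{stable} holds with $\omega=\omega_2$.
\end{lemma}

\begin{proof}
We use that a polynomial in Gaussian variables is rarely much smaller than its
derivative; compare \citet{kane}. Consider the polynomials \eqref{poly} for all
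sets of at most $p$ groups, and omit those that vanish identically. There are at
most $G2^G$ of them. Regard $B^0$ and $E$ as vectors in $\R^{pG}$, with norm
$\|\cdot\|_F$. Condition on $E$ and on the component of $B^0$ orthogonal to $E$.
The remaining coordinate $N$ of $B^0$ is normal with variance $\tau^2$. Almost
surely, each of our polynomials $f$ restricts to a nonzero polynomial in $N$ with
at most $2G$ complex roots $z_i$, and
\[
\frac{f(\hat B)}{f(B^0)}=\prod_i\Big(1+\frac{\|E\|_F}{N-z_i}\Big).
\]
We have $\PP[|N-z_i|\le t]\le t/\tau$. By a union bound, the maximum of
$1/|N-z_i|$ over all roots of all polynomials is $\OP(G^22^G/\tau)$. Also
$\|E\|_F=\OP(\sqrt{pG/n})$ and $G^{7/2}2^G=O(3^G)$. Hence all ratios are
simultaneously $1+\OP(\omega_2)$. By \eqref{poly}, this gives the first two
claims in \eqref{stable}.

Let $d_0$ be the smallest distance from a column of $B^0$ to the span of at most
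$p-1$ other columns. Each such distance is at most $t$ with probability at most
$t/\tau$, so $1/d_0=\OP(G2^G/\tau)$. For $\lambda$ supported on $A$ we have
$\|\lambda\|_1\le G\|B^0\lambda\|/d_0$. Since $G\|E\|_F/d_0=\OP(\omega_2)$, the
third claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{fails}}
We use the centres \eqref{saw}. The range of $\tau$ and the choice of $k$ give
$k=O(L)$, $n^{-1/2}L\le\eta\le n^{-1/3}L^{-3}$ and
\begin{equation}\label{scales}
\delta^2\le\frac{n^{-1/3}}L,\qquad
\frac1{\delta\sqrt nL}<a_k\le\frac2{\delta\sqrt nL},\qquad
a_k\ge L^2\eta,\qquad \sum_{j=1}^kc_j=O(\sqrt\eta).
\end{equation}
Every centre has norm at most $\sqrt3+o(1)$ and $e_*$-coordinate at least $1$. So
$\mu\in\mathcal M$. Define
\[
x(B):=\frac{\langle e_*,\,b_{0,-}-b_{0,+}\rangle}{2\delta},\qquad
F_0(x):=x,\qquad F_j(x):=|F_{j-1}(x)|-a_j .
\]
On $[-a_0,a_0]$ the function $F_k$ is a triangular wave with slopes $\pm1$, range
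$[-a_k,a_k]$ and period $4a_k$. Let $F$ be its periodic extension to $\R$. The
geometric part of the argument is Lemma~\ref{fold} below.

\begin{proof}
We treat both procedures at once by using \eqref{estimated}. For (a) and (b) fix
any deterministic sequence $B^0\in\mathcal B$. Write $M=M(B^0)$ and
$\tilde M=M(\tilde B)$. Since $p\le G$, the standard bound for Gaussian sample
covariance matrices gives
$\|S-\Id\|=\OP(\sqrt{p/(nG)})=\OP(n^{-1/2})$. With \eqref{noise},
\[
\|\tilde B-B^0\|_{\max}=\OP(\sqrt{L/n})=\oP(\eta).
\]
So Lemma~\ref{fold} applies to $\tilde B$ with probability tending to one. Given
the designs, $\tilde B$ has a density, so it is almost surely regular on this
event. There we also have $\|\hat b_{0,+}-\hat b_{0,-}\|=\OP(\delta)$, and hence
$x(\tilde B)-x(\hat B)=\OP(n^{-1/2})$. Given the designs, $x(\hat B)$ is normal
with mean $x(B^0)$. Therefore
\begin{equation}\label{lever}
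x(\tilde B)=x(B^0)+\sigma_nZ+\OP(n^{-1/2}),\qquad
\sigma_n=\frac{1+\oP(1)}{\delta\sqrt{2n}},
\end{equation}
where $\sigma_n$ depends only on the designs and $Z\sim\mathcal N(0,1)$ is
independent of them. By \eqref{scales}, $a_k=\oP(\sigma_n)$ and
$n^{-1/2}+k\eta=o(a_k)$.

\textbf{Part (a).}
By Lemma~\ref{fold}(ii) and \eqref{lever}, some $g\in A(\tilde B)$ has true slack
\[
s_g(B^0)\ge(|Z|-\oP(1))\,\sigma_n/k .
\]
Let $v:=2\tilde M-\tilde b_g$. Lemma~\ref{basic}(iii) gives
\[
\langle v,\tilde M-SM\rangle\ge s_g(B^0)-\OP(\sqrt{L/n})\ge(|Z|-\oP(1))\,\sigma_n/k .
\]
Lemma~\ref{basic}(ii) gives $v^tW(\tilde B)v=\|\tilde M\|^2=O(1)$. The average
fourth power of the norms of the predictor vectors is $\OP(p^2)$. Hence
$\mathrm{tr}\,\hat C=\OP(p^2/G)$ and $v^tVv=\OP(L)$. The ellipsoid with critical
value $q$ contains $M$ if and only if $T\le q$, where
\[
T:=n(\tilde M-SM)^t(W(\tilde B)+V)^{-1}(\tilde M-SM)
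\ge\frac{n\,\langle v,\tilde M-SM\rangle^2}{v^t(W(\tilde B)+V)v}
\]
by Cauchy--Schwarz. Thus $1/T=\OP(Lk^2\delta^2)=\OP(n^{-1/3}L^2)$, and
$\PP[T\le n^{1/4}]\to0$. As the sequence $B^0$ was arbitrary, the convergence is
uniform.

\textbf{Part (b).}
By Lemma~\ref{fold}(i) and \eqref{lever}, the last coordinate of
$S^{-1}\tilde M$ equals
\[
F(x(B^0)+\sigma_nZ)+\oP(a_k).
\]
Since $\sigma_n/a_k\to\infty$ in probability, the fractional part of
$(x(B^0)+\sigma_nZ)/(4a_k)$ converges in distribution to the uniform distribution
on $[0,1]$. After division by $a_k$, the last coordinate is therefore
asymptotically uniform on $[-1,1]$.

\textbf{Part (c).}
Under \eqref{re}, $\|B^0-\mu\|_{\max}=\OP(\tau\sqrt L)$, so
$\PP[B^0\in\mathcal B]\to1$. For each set $A$ of groups let $\bar x(A):=x(B')$ for
some $B'\in\mathcal B$ with $A(B')=A$. Put $\bar x(A):=0$ if there is no such
$B'$. If $B^0\in\mathcal B$ and $\tilde A=A(B^0)$, then Lemma~\ref{fold}(ii) gives
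\begin{equation}\label{localize}
|x(B^0)-\bar x(\tilde A)|\le5a_k .
\end{equation}
Given the data, the $b_g^0$ are independent Gaussian vectors with covariances
$(\tau^{-2}\Id+\X_g^t\X_g)^{-1}$. The conditional variance of
$\langle e_*,b^0_{0,\pm}\rangle$ is at least
$(\tau^{-2}+\|\X_{0,\pm}e_*\|^2)^{-1}$, which exceeds $1/(3n)$ with probability
tending to one. On this event $x(B^0)$ is conditionally normal, with standard
deviation at least $La_k/5$ by \eqref{scales}. So \eqref{localize} has
conditional probability $O(1/L)$.
\end{proof}

\begin{lemma}\label{fold}
Let $\|B-\mu\|_{\max}\le\eta$ and $\|B'-\mu\|_{\max}\le\eta$, with $\mu$ from
\eqref{saw}. For large $n$, uniformly in $B$ and $B'$:
\begin{enumerate}[(i)]
\item Both groups of pair $0$ and at least one group of every other pair are
active, and
\[
\langle e_k,M(B)\rangle=F(x(B))+O(k\eta).
\]
\item We have $\ |x(B)-x(B')|\le5a_k+k\max_{g\in A(B')}s_g(B)$.
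\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $[t]$ stands for a number of absolute value at most $t$. Write
$M=M(B)=me_*+\sum_{j=0}^ky_je_j$, and let $w$ be the weight vector. Put
$\beta_j=w_{j,+}+w_{j,-}$ and $\nu_j=w_{j,+}-w_{j,-}$, so that
$|\nu_j|\le\beta_j$. Put also $\beta_{k+1}=\nu_{k+1}=0$. The equation $M=Bw$ reads
\begin{equation}\label{coords}
\begin{aligned}
m&=1+\textstyle\sum_{j\ge1}a_j\beta_j+[\eta],\\
y_0&=\delta\nu_0+\nu_1+[\eta],\\
y_j&=-c_j+\beta_j+\nu_{j+1}+[\eta]\qquad(1\le j\le k).
\end{aligned}
\end{equation}
Let $\ell:=\langle M,e_*+u-M\rangle$. As $\|M\|\le2$, the slacks are
\begin{equation}\label{slacks}
s_{0,\pm}=\ell\pm\delta y_0+[2\eta],\qquad
s_{j,\pm}=\ell+a_jm+y_j\pm y_{j-1}+[2\eta]\quad(1\le j\le k).
\end{equation}

\textbf{Step 1: pair $0$ carries almost all the weight.}
We have $m\ge1-\eta$ and $\|M\|^2\le\|b_{0,+}\|^2=1+O(\delta^2)$. Hence
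$\|M-e_*\|=O(\delta)$. By \eqref{coords}, $\beta_j\le\beta_{j+1}+O(\delta)$ for
$j\ge1$. So $\beta_0=1-O(k^2\delta)=1-o(1)$.

\textbf{Step 2: $|y_0|\le a_0$.}
If $j<k$ and $y_j>2\eta$, then $s_{j+1,+}>s_{j+1,-}\ge0$ by \eqref{slacks}, and so
$w_{j+1,+}=0$. Thus, for $0\le j\le k$,
\begin{equation}\label{sign}
y_j>2\eta\quad\Longrightarrow\quad\nu_{j+1}\le0 .
\end{equation}
Suppose that $y_0>a_0=2\eta/\delta$. The same argument for pair $0$ gives
$\nu_0\le0$. Then \eqref{coords} and \eqref{sign} yield $y_0\le\eta$, a
contradiction. The case $y_0<-a_0$ is symmetric.

Since $\beta_0>0$, one of $s_{0,\pm}$ vanishes, and so $|\ell|\le4\eta$. Moreover
$|m-1|\le a_1+\eta\le a_0$, which gives $a_j|m-1|\le a_0^2\le\eta$. Hence
\eqref{slacks} simplifies to
\begin{equation}\label{star}
s_{j,\pm}=a_j+y_j\pm y_{j-1}+[7\eta],\qquad 1\le j\le k .
\end{equation}

\textbf{Step 3: $|y_j|\le a_j+7j\eta$.}
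Let $j\ge1$. Both slacks in \eqref{star} are nonnegative, so
$y_j\ge|y_{j-1}|-a_j-7\eta$. If $\beta_j>0$, one of them vanishes, and then
\begin{equation}\label{folding}
y_j=|y_{j-1}|-a_j+[7\eta].
\end{equation}
If $y_j>2\eta$, then \eqref{coords} and \eqref{sign} give
$\beta_j\ge y_j+c_j-\eta>0$. In every case, therefore,
\[
-a_j-7\eta\le y_j\le\max\{2\eta,\ |y_{j-1}|-a_j+7\eta\}.
\]
Since $a_{j-1}=2a_j$, the claim follows by induction from Step 2. As
$k\eta=o(a_k)$, we conclude that $|y_j|+\eta\le2a_j$ for $0\le j\le k$.

\textbf{Step 4: every pair has an active group.}
We show by backward induction that $a_j\le\beta_j\le2c_j$ for $1\le j\le k$. By
the induction hypothesis, or trivially if $j=k$, we have
$|\nu_{j+1}|\le3(k-j)a_j=c_j-3a_j$. Then \eqref{coords} and Step 3 give
$|\beta_j-c_j|\le c_j-a_j$, as required. Thus \eqref{folding} holds for all
$j\ge1$.

Furthermore $\delta|\nu_0|\le2a_0+2c_1=O(\sqrt\eta)=o(\delta)$. Together with
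Step 1, this shows that both groups of pair $0$ have positive weight.

\textbf{Step 5: proof of (i).}
Let $d:=b_{0,+}-b_{0,-}-2\delta e_0$, so that $\|d\|\le2\eta$ and
$\langle e_*,d\rangle=-2\delta x(B)$. In particular $|x(B)|\le a_0/2$. By Step 4,
\[
0=s_{0,+}-s_{0,-}=2\delta y_0-2\delta x(B)+\langle M-e_*,d\rangle .
\]
By Step 1 the last term is $O(\delta\eta)$. So $y_0=x(B)+O(\eta)$. Iterating
\eqref{folding} gives $y_k=F_k(x(B))+O(k\eta)$.

\textbf{Step 6: proof of (ii).}
Let $y'_j$ be the coordinates of $M(B')$, and let
$s:=\max_{g\in A(B')}s_g(B)$. For each $j\ge1$, one group of pair $j$ lies in
$A(B')$. Its slack is zero for $B'$ and lies in $[0,s]$ for $B$. Subtracting the
two versions of \eqref{star} for this group gives
\[
|y_{j-1}-y'_{j-1}|\le|y_j-y_j'|+s+14\eta .
\]
By Step 3, $|y_k-y'_k|\le4a_k$. Summing over $j$ and using Step 5, we obtain
$|x(B)-x(B')|\le4a_k+ks+O(k\eta)\le5a_k+ks$.
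\end{proof}

\end{document}
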